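# Time-varying Granger Causality Graphs without Sparsity: Recovering Network Structure from Fewer Observations than Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies of evolving causal networks mostly report summaries, such as the edge density, the node degrees and the division into core and periphery. These are usually computed from an edge-by-edge estimate, which needs a sparse graph or more observations than series. We show that the summaries need neither. We consider a $d$-dimensional, uniformly stable Gaussian time-varying vector autoregression of fixed order. Its unknown innovation covariances have eigenvalues bounded above and below, and its edges have strength at least a constant times $d^{-1/2}$. Suppose the coefficients change by $o(1)$ in operator norm within a window of length $d/(\log d)^{o(1)}$, for example $d/\log\log d$. From this window we estimate the adjacency matrix with operator norm error $o(d)$, and we consistently estimate the normalized degrees and motif frequencies of all nodes at once. Individual edges cannot in general be recovered from $o(d)$ observations. When the constants defining the model class are large enough and innovations may be correlated, this window length is also necessary. In that class the structure can be tracked if and only if the coefficient matrix moves by at most $(\log d)^{o(1)}/d$ per step.

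*Keywords:* Time-varying Granger causality; Dense network; Degree of Granger causality; Minimax threshold

## 1. Introduction

Granger causality [1] turns a multivariate time series into a directed network. In finance, the shape of this network serves as an indicator of systemic risk. The best known measure is the degree of Granger causality (DGC), the fraction of ordered pairs joined by an edge [2]. Since the network evolves, its shape must be estimated from a short window.

Gao and Yang [3] estimate a time-varying Granger causality graph by a kernel reweighted group Lasso. Their conclusions about the stock market concern the DGC, the degree distributions and degree centrality. They report a DGC of 0.0655 on a calm date and 0.2484 during a crisis. As future work, they ask for measures of network structure and for ways to decide whether a node is core or peripheral.

Reaching such quantities through edge selection has three drawbacks. Firstly, the theory assumes sparsity, whereas the event of interest is that the network becomes dense. Secondly, on a window of $n$ observations of $d$ series, the group Lasso always has a solution with at most $n$ parents per node. When $n=o(d)$, the DGC of that solution tends to zero whatever the truth is. Thirdly, typical coefficients of a dense stable network have size $O(d^{-1/2})$, and no method can in general locate them when $n=o(d)$.

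We therefore ask whether the shape of a network can be learned when its edges cannot. We work with uniformly stable Gaussian vector autoregressive (VAR) models of fixed order, with well conditioned innovations and edges of strength at least $\beta/\sqrt d$. Our contributions are the following.

- We estimate the adjacency matrix in normalized operator norm, together with the degrees and motif frequencies of every node. A window of length $d/(\log d)^{\delta}$ gives asymptotic error at most $Ce^{-c/\delta}$, plus a multiple of the coefficient drift (Theorem 1). The graph is arbitrary, and the innovation covariance may change at every step.
- For classes with large enough constants, we prove a lower bound $e^{-C/\delta}$, already for the in-degree of one node. It also holds for the DGC if weak edges are allowed and counted fractionally (Theorem 2). The construction uses correlated innovations.
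- For these classes we obtain necessary and sufficient conditions on the window length and on the speed of change (Theorem 3).

Section 2 discusses earlier work. Section 3 presents the method and its consistency, Section 4 proves optimality, and Section 5 concludes.

## 2. Related work

Sparse Granger graphs can be recovered by penalized regression. Bolstad et al. [4] analysed the group Lasso for time-invariant models. Song et al. [5] introduced kernel reweighting for time-varying VAR(1) models, and Gao and Yang [3] combined the two ideas. Chen et al. [6] proved consistency and oracle properties for sparse locally stationary networks. For Gaussian graphical models, Das and Dickhaus [7] estimate the proportion of edges from edgewise p-values.

Less is known about dense networks. Delattre and Fournier [8] and Chevallier et al. [9] estimate the connection probability of an Erdős–Rényi graph, for Hawkes processes and binary chains respectively. They do not reconstruct the graph, and their observation time can be much smaller than the number of nodes. Chevallier and Ost [10] recover the excitatory and inhibitory populations in the second model. In these works the graph is homogeneous and all edges have the same magnitude.

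Estimating a summary from too few data to learn the whole object is a familiar theme [11]. Kong and Valiant [12] estimate the explained variance of a regression with unknown design covariance from $o(d)$ samples. Fan et al. [13] estimate the prior of independent random regression coefficients from a sublinear sample. Empirical functionals of a deterministic coefficient vector are studied in [14].

Several of our tools are borrowed. Replacing an inverse covariance by an unbiasedly estimated polynomial is the idea of [12]. The Taylor estimator built from independent replicates is that of Koltchinskii and Li [15]. Lower bounds from moment matching priors go back to [16], and second moments were used to limit the overlap of an estimate with the truth in [17]. Pattern densities and the similarity of nodes come from graph limit theory [18].

Our results differ from the closest ones as follows.

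- In contrast with [3–6], we assume no sparsity and no incoherence.
- In contrast with [8–10], the graph is deterministic and arbitrary, and its edges have unknown signs and unequal magnitudes.
- The targets in [12–14] are scalars or distributions attached to one regression. We recover a labelled graph, with guarantees for each node, from one dependent nonstationary trajectory.

## 3. Proposed method

We define the graph and its metrics first, and then the estimator. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Limits are taken as $d\to\infty$.

### 3.1. Time-varying Granger causality graph

#### 3.1.1. Model and graph

Consider the time-varying VAR($p$) model

$$Y(t)=A(t)X(t)+\epsilon(t),\qquad X(t)=\big(Y(t-1)^T,\dots,Y(t-p)^T\big)^T,\qquad t\in\mathbb Z,\tag{1}$$

where $Y(t)\in\mathbb R^d$ and $A(t)$ is a deterministic $d\times pd$ matrix.

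For a $d\times pd$ matrix $H$, let $H_{ij}\in\mathbb R^p$ collect the entries of row $i$ that multiply the lags of series $j$, and put $H_{[ij]}=(H_{ij},H_{ji})\in\mathbb R^{2p}$. Every row and column of $H$ has norm at most $\|H\|$. Hence, for each $i$,

$$\frac1d\sum_j\|H_{[ij]}\|=\frac1d\sum_j\|H_{[ji]}\|\le\sqrt{\frac{p+1}{d}}\,\|H\|.\tag{2}$$

Fix a time $t^*$ and write $\theta=\sqrt d\,A(t^*)$. The Granger causality graph at $t^*$ has the edge $j\to i$ when $\theta_{ij}\ne0$. For a fixed $\beta>0$, define

$$G_{ij}=\min\{1,\|\theta_{ij}\|/\beta\}.\tag{3}$$

If every edge has $\|\theta_{ij}\|\ge\beta$, then $G$ is the adjacency matrix. Otherwise weak edges count fractionally. We keep self-loops, which changes normalized metrics by $O(1/d)$.

#### 3.1.2. Graph theoretic metrics

**Definition 1.** A *link function* is a $(2/\beta)$-Lipschitz map $f:\mathbb R^{2p}\to[0,1]$. Its *link matrix* is $F_{ij}=f(\theta_{[ij]})$. A *pattern of order $r$* is a family of link matrices $F^a$ $(1\le a\le r)$ and $F^{ab}$ $(1\le a<b\le r)$. Its density at the nodes $j_1,\dots,j_r$, which may coincide, is

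$$\tau(j_1,\dots,j_r)=\frac1{d^r}\sum_{i_1,\dots,i_r}\ \prod_aF^a_{j_ai_a}\prod_{a<b}F^{ab}_{i_ai_b}.\tag{4}$$

The matrices with entries $1$, $G_{ij}$, $G_{ji}$, $G_{ij}G_{ji}$, $G_{ij}(1-G_{ji})$ and $(1-G_{ij})(1-G_{ji})$ are link matrices. Thus (4) includes the metrics used in [3]:

$$g_j^{in}=\frac1d\sum_iG_{ji},\qquad g_j^{out}=\frac1d\sum_iG_{ij},\qquad DGC=\frac1{d^2}\sum_{i,j}G_{ij}.$$

With $j_1=\dots=j_r=j$, it gives the frequency of any directed motif at node $j$, such as reciprocated edges or triangles. The dissimilarity

$$\varrho(j,j')=d^{-3}\|GG^T(e_j-e_{j'})\|^2+d^{-3}\|G^TG(e_j-e_{j'})\|^2\tag{5}$$

is a fixed linear combination of densities of order 3. It measures how differently two nodes are attached to the network.

### 3.2. Structural learning without edge selection

#### 3.2.1. Problem statement

Fix $\delta\in(0,1/10]$ and let $n=\lceil d/(\log d)^\delta\rceil$. We observe $W(t)=(Y(t)^T,X(t)^T)^T$ on the window $t^*-n<t\le t^*$. The goal is to estimate link matrices and pattern densities at $t^*$. Time variation enters through the drift

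$$\Delta=\frac1n\sum_{t^*-n<t\le t^*}\|A(t)-A(t^*)\|,$$

which allows both gradual changes and breaks.

#### 3.2.2. Replicated Taylor method

We compute several nearly independent estimates of $\theta$. Each has small bias, but its noise is much larger than a typical entry. We combine them entry by entry into a nearly unbiased estimate of $F$. The remaining noise is large in each entry and negligible in the metrics.

Set

$$m=\Big\lfloor\frac1{10\delta}\Big\rfloor,\quad K=\lceil(\log d)^{1/2}\rceil,\quad u=(\log d)^{1/10},\quad M=(\log d)^{m+1},\quad B=\lceil(\log d)^2\rceil.$$

Write $\operatorname{sinc}x=\sin x/x$. Let $\psi$ be the probability density on $\mathbb R^{2p}$ proportional to $\prod_a\operatorname{sinc}^4(x_a/(8p))$. It has a finite first moment, and its Fourier transform is supported in the unit ball. Put $f_u(x)=\int f(x-y/u)\psi(y)\,dy$. Then

$$\sup|f_u-f|\le \frac Cu,\qquad |D^kf_u(x)[y_1,\dots,y_k]|\le u^k\prod_{l}\|y_l\|.\tag{6}$$

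The second bound is Bernstein's inequality for a function bounded by 1 with spectrum in the ball of radius $u$.

Let $[x]_M$ be the projection of $x$ onto the ball of radius $M$, and define

$$\varphi(z_0,\dots,z_K)=\sum_{k=0}^K\frac1{k!}D^kf_u(z_0)\big[[z_1-z_0]_M,\dots,[z_k-z_0]_M\big].\tag{7}$$

By (6), the supremum and the Lipschitz constant of $\varphi$ are at most $CK^2(uM)^{K+1}=d^{o(1)}$.

**Algorithm 1.** Estimation of a link matrix.

**Require:** the window, a link function $f$, $\delta$, and a step parameter $\Lambda$.

1. Cut the window into consecutive blocks of length $B$ and keep every second one. This leaves $J=\lfloor n/(2B)\rfloor$ blocks, covering a set $\mathcal T$ of $N=JB$ times.
2. Give each kept block an independent label $(l,k)\in\{0,\dots,K\}\times\{1,\dots,m\}$. Label $(l,k)$ has probability $w_l$, where $w_0=1/(2m)$ and $w_l=1/(2mK)$ for $l\ge1$.
3. Summing over the times with label $(l,k)$, compute
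$$\hat S_{lk}=\frac1{Nw_l}\sum X(t)X(t)^T,\qquad \hat C_{lk}=\frac1{Nw_l}\sum Y(t)X(t)^T.$$
4. For each $l$, start from $Z^l=0$ and update, for $k=1,\dots,m$,
$$Z^l\leftarrow Z^l+\Lambda^{-1}\big(\sqrt d\,\hat C_{lk}-Z^l\hat S_{lk}\big).$$

**Ensure:** $\hat F_{ij}=\varphi(Z^0_{[ij]},\dots,Z^K_{[ij]})$.

The algorithm uses $d^{3+o(1)}$ arithmetic operations and evaluations of partial derivatives of $f_u$. We obtain $\hat\tau$ by substituting the estimated link matrices into (4).

#### 3.2.3. Consistency of the algorithm

Let $\Phi(t)$ be the companion matrix of (1), so that $X(t+1)=\Phi(t)X(t)+(\epsilon(t)^T,0)^T$. Fix $p$, $\kappa\ge1$ and $\rho\in(0,1)$.

**A1.** The innovations $\epsilon(t)\sim\mathcal N(0,\Omega(t))$ are independent, and $\kappa^{-1}I\preceq\Omega(t)\preceq\kappa I$.

**A2.** For all $t$ and $k\ge1$, $\|\Phi(t+k-1)\cdots\Phi(t)\|\le\kappa\rho^k$. The process $Y$ is the causal solution of (1).

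**A3.** At time $t^*$, each $\theta_{ij}$ is zero or has norm at least $\beta$.

A1 places no restriction on how fast $\Omega(t)$ varies. A2 is uniform stability. It implies $d^{-1}\sum_j\|\theta_{ij}\|^2\le\kappa^2$, so A3 is on the natural scale of a dense network. A3 serves only to identify $G$ with the adjacency matrix.

**Theorem 1.** *Assume A1 and A2. Fix $\delta\in(0,1/10]$ and $r\ge1$, and run Algorithm 1 with $\Lambda=(p+1)\kappa^3(1-\rho)^{-2}+\kappa(1+p\kappa)^2$. For every link function and every pattern of order $r$,*

$$\mathbb E\,\frac{\|\hat F-F\|}{d}+\mathbb E\max_{j_1,\dots,j_r}|\hat\tau(j_1,\dots,j_r)-\tau(j_1,\dots,j_r)|\le C\big(e^{-c/\delta}+\Delta\big)+o(1).\tag{8}$$

*The constants $C,c>0$ depend only on $p,\kappa,\rho,\beta,r$. The $o(1)$ term is uniform over models and link functions.*

Below, $C_m$ and the terms $o(1)$ may also depend on $\delta$. We take $d$ large, so that $n/3\le N\le d$.

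We use two standard facts [19]. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $Ls$ with probability at most $2e^{-s^2/2}$. If $\Xi$ has $O(d)$ rows and columns, and $\mathbb P(|x^T\Xi y|>Ls)\le2e^{-s^2/2}$ for all unit $x,y$ and all $s>0$, then a net argument gives

$$\mathbb P\big(\|\Xi\|>CL(\sqrt d+s)\big)\le e^{-s^2}.\tag{9}$$

**Lemma 1.** *Let $\Sigma(t)=\operatorname{Cov}X(t)$. Then $\Lambda^{-1}I\preceq\Sigma(t)\preceq\Lambda I$, and the stacked vector $(W(t))_{t\in\mathcal T}$ has covariance at most $\Lambda I$. Its law is within total variation distance $d^{-10}$ of the product $\mathbb Q$ of the laws of the kept blocks.*

**Proof.** By A2, the linear map from innovations to observations has norm at most $\kappa/(1-\rho)$ on $\ell^2$. Each $Y(s)$ occurs in at most $p+1$ vectors $W(t)$. This gives the upper bounds.

Given $(Y(s))_{s<t-p}$, the vector $(\epsilon(t-1),\dots,\epsilon(t-p))$ is an invertible affine function of $X(t)$, whose linear part has norm at most $1+p\kappa$. The conditional covariance of $X(t)$ is therefore at least $\Lambda^{-1}I$, and so is $\Sigma(t)$.

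Suppose a kept block ends at time $s$. By the Markov property, the mutual information between the next kept block and all earlier ones is at most

$$I\big(X(s+1);X(s+B+1)\big)\le\tfrac12\,pd\,\Lambda^2\kappa^2\rho^{2B}.$$

Here we used the Gaussian formula, $\log\det(I+H)\le\operatorname{tr}H$, and the conditional covariance bound. The Kullback–Leibler divergence from $\mathbb Q$ is the sum of these informations over blocks. Since $B\ge(\log d)^2$, Pinsker's inequality finishes the proof. □

Let $\mathbf W$ be the matrix with columns $W(t)$, $t\in\mathcal T$. Under $\mathbb Q$ its covariance is still at most $\Lambda I$. For fixed labels, the matrices $Z^0,\dots,Z^K$ are independent under $\mathbb Q$. Write $\mu^l$ for their means and $\lambda_l=d/(Nw_l)$. Since $m\delta\le1/10$,

$$\lambda_0^m\le C_m(\log d)^{1/10},\qquad \lambda_l^m\le C_m(\log d)^{1/10+m/2}.\tag{10}$$

**Lemma 2.** *The following hold under $\mathbb Q$, with (a) and (b) valid for any fixed labels.*

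*(a) For $2\le s\le(\log d)^2$, each entry of $Z^l-\mu^l$ has $L^s$ norm at most $C_m\sqrt s\,\lambda_l^m$.*

*(b) For a suitable constant $C$, the convex set $\mathcal K=\{\|\mathbf W\|\le C\sqrt d\}$ has probability at least $1-e^{-d}$. On $\mathcal K$, the map $\mathbf W\mapsto Z^l$ is $C_m\lambda_l^m$-Lipschitz in Frobenius norm.*

*(c) There is a deterministic matrix $\bar\theta$ with $\|\bar\theta-\theta\|\le C\sqrt d\,(e^{-c/\delta}+\Delta)$ such that $\max_l\|\mu^l-\bar\theta\|\le d^{o(1)}$ with probability at least $1-d^{-10}$ over the labels.*

**Proof.** Unrolling step 4 gives

$$Z^l=\frac{\sqrt d}{\Lambda}\sum_{k=1}^m\hat C_{lk}\big(I-\hat S_{l,k+1}/\Lambda\big)\cdots\big(I-\hat S_{lm}/\Lambda\big).\tag{11}$$

The factors within each product are independent.

(a) Apply (9) to $\mathbf W$. It shows that the operator norm of each factor $H$ in (11) has $L^s$ norm at most $C\lambda_l$.

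For unit vectors $x,y$, polarization writes a sum of terms $(x^TW(t))(y^TW(t))$ as a difference of squared norms of two Gaussian vectors. These have dimension at most $N$ and covariance at most $\Lambda I$. Bernstein's inequality for weighted chi-square sums then gives

$$\|x^T(H-\mathbb EH)y\|_{L^s}\le\frac{C\sqrt{sN}}{Nw_l}\le\frac{C\sqrt s\,\lambda_l}{\sqrt d}.$$

For independent factors,

$$H_1\cdots H_k-\mathbb E[H_1\cdots H_k]=\sum_a(\mathbb EH_1)\cdots(\mathbb EH_{a-1})(H_a-\mathbb EH_a)H_{a+1}\cdots H_k.$$

In the $a$-th term, condition on $H_{a+1},\dots,H_k$ and apply the two bounds above. Each entry has $L^s$ norm at most $\sqrt{s/d}\,(C\lambda_l)^k$. Substituting in (11) proves (a).

(b) The probability bound follows from (9). On $\mathcal K$, each factor has operator norm at most $C\lambda_l$ and is $C\lambda_l/\sqrt d$-Lipschitz in Frobenius norm. Change the factors of (11) one at a time.

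(c) Put $\bar\Sigma=N^{-1}\sum_{\mathcal T}\Sigma(t)$ and $\bar C=N^{-1}\sum_{\mathcal T}A(t)\Sigma(t)$. As a function of the labels, $\mathbb E_{\mathbb Q}\hat S_{lk}$ has mean $\bar\Sigma$. It is a sum of $J$ independent matrices of norm at most $\Lambda/(Jw_l)$.

By the matrix Bernstein inequality [20, Theorem 1.6], a sum of $J\ge\log d$ independent centred matrices of dimension $O(d)$ and norm at most $R$ has norm at most $CR\sqrt{J\log d}$, except with probability $d^{-12}$. Here $J=d^{1-o(1)}$, so $\|\mathbb E_{\mathbb Q}\hat S_{lk}-\bar\Sigma\|\le d^{-1/2+o(1)}$. The same holds for $\mathbb E_{\mathbb Q}\hat C_{lk}-\bar C$. Take a union bound over $(l,k)$.

By independence, $\mu^l$ is (11) with each factor replaced by its mean. It is thus within $d^{o(1)}$ of

$$\bar\theta=\frac{\sqrt d}\Lambda\,\bar C\sum_{k<m}(I-\bar\Sigma/\Lambda)^k=\sqrt d\,\bar C\bar\Sigma^{-1}\big(I-(I-\bar\Sigma/\Lambda)^m\big).$$

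We have $\|I-\bar\Sigma/\Lambda\|\le1-\Lambda^{-2}$, $m\ge1/(20\delta)$ and $\|\bar C\bar\Sigma^{-1}\|\le\kappa\Lambda^2$. Finally,

$$\|\bar C\bar\Sigma^{-1}-A(t^*)\|=\Big\|\frac1N\sum_{\mathcal T}\big(A(t)-A(t^*)\big)\Sigma(t)\bar\Sigma^{-1}\Big\|\le3\Lambda^2\Delta.\qquad\square$$

For a $d\times d$ matrix $H$, let $|H|_*$ be the largest average of its absolute entries along a row or a column. Schur's test gives $\|H\|\le d\,|H|_*$.

Let $\tilde F$ be the output of Algorithm 1 when $\mathbf W$ is replaced by its Frobenius projection onto $\mathcal K$. Thus $\tilde F=\hat F$ on $\mathcal K$.

**Lemma 3.** *Fix labels satisfying Lemma 2(c), and work under $\mathbb Q$. There is a deterministic matrix $\bar F$ with entries in $[-2,2]$ such that*

$$|\bar F-F|_*\le C(e^{-c/\delta}+\Delta)+o(1),\qquad|\mathbb E\tilde F-\bar F|_*\le d^{-1/2+o(1)}.\tag{12}$$

*The noise $\Xi=\tilde F-\mathbb E\tilde F$ satisfies $\mathbb E\|\Xi\|\le d^{1/2+o(1)}$. For every deterministic matrix $T$ and every $s>0$,*

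$$\mathbb Q\big(|\langle T,\Xi\rangle|>s\,d^{o(1)}\|T\|_F\big)\le2e^{-s^2/2}.\tag{13}$$

**Proof.** Fix $i,j$ and recentre the replicates:

$$z_l=(Z^l-\mu^l+\bar\theta)_{[ij]},\qquad\bar F_{ij}=\mathbb E\varphi(z_0,\dots,z_K).$$

Since $\varphi$ is bounded and Lipschitz,

$$|\mathbb E\tilde F_{ij}-\bar F_{ij}|\le d^{o(1)}\Big(e^{-d}+\sum_l\|(\mu^l-\bar\theta)_{[ij]}\|\Big).$$

Together with (2) and Lemma 2(c), this proves the second bound in (12).

Let $\varphi^\circ$ be (7) without truncation. The $z_l$ are independent and have the common mean $\bar\theta_{[ij]}$. By multilinearity, $\mathbb E[\varphi^\circ\mid z_0]$ is the Taylor polynomial of $f_u$ of order $K$ at $z_0$, evaluated at $\bar\theta_{[ij]}$. Using (6), Lemma 2(a) and (10),

$$|\mathbb E\varphi^\circ-f_u(\bar\theta_{[ij]})|\le\frac{u^{K+1}\,\mathbb E\|z_0-\bar\theta_{[ij]}\|^{K+1}}{(K+1)!}\le\Big(\frac{C_m(\log d)^{1/5}}{\sqrt{K+1}}\Big)^{K+1}=o(1).$$

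To restore the truncation, take $s=\lceil\log d\rceil\ge2K$. Then

$$\|z_l-z_0\|_{L^s}\le C_m(\log d)^{3/5+m/2}\le e^{-20}M.$$

By Markov's inequality, $\varphi\ne\varphi^\circ$ with probability at most $Kd^{-20}$. By Hölder's inequality, $\|\varphi^\circ\|_{L^2}\le(K+1)(uM)^K=d^{o(1)}$. Cauchy–Schwarz now gives $\mathbb E|\varphi-\varphi^\circ|=o(1)$.

Hence $\bar F_{ij}=f(\bar\theta_{[ij]})+o(1)$ uniformly in $i,j$. The first bound in (12) follows from the Lipschitz property of $f$, (2) and Lemma 2(c).

Projection onto $\mathcal K$ is 1-Lipschitz. By Lemma 2(b), the map $\mathbf W\mapsto\tilde F$ is therefore $d^{o(1)}$-Lipschitz in Frobenius norm. Gaussian concentration gives (13), and (9) gives the bound on $\mathbb E\|\Xi\|$. □

**Proof of Theorem 1.** Both losses in (8) are always at most $d^{o(1)}$. By Lemmas 1 and 2, at a cost of $o(1)$ we may work under $\mathbb Q$, fix labels as in Lemma 3, and use $\tilde F$ in place of $\hat F$. The operator norm bound then follows from

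$$\|\tilde F-F\|/d\le\|\Xi\|/d+|\mathbb E\tilde F-\bar F|_*+|\bar F-F|_*.$$

For the densities, we replace the factors of $\hat\tau$ one at a time, in four rounds. Every bound is uniform in $j_1,\dots,j_r$.

1. Replace each $\tilde F^{ab}$ by its mean. When all indices except $i_a,i_b$ are fixed, the other factors have the form $x(i_a)y(i_b)$, with entries at most $d^{o(1)}$. The change is at most $d^{-1+o(1)}\|\Xi^{ab}\|$, which has expectation $d^{-1/2+o(1)}$.
2. Replace each $\tilde F^a$ by its mean. The other factors containing $i_a$ are now deterministic. The sum over $i_a$ is thus the inner product of row $j_a$ of $\Xi^a$ with a deterministic vector of norm at most $d^{1/2+o(1)}$. There are at most $d^r$ such inner products, so by (13) their expected maximum is at most $d^{1/2+o(1)}$. The expected change is again $d^{-1/2+o(1)}$.
3. Replace each mean by the corresponding $\bar F$. By (12), the change is at most $d^{-1/2+o(1)}$.
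4. Replace each $\bar F$ by $F$. All other factors are now bounded by 2, so each change is at most $C|\bar F-F|_*$.

Adding these bounds proves (8). □

**Proposition 1.** *Consider a class of models satisfying A1–A3. Suppose that, for each fixed $\delta$, the window of length $\lceil d/(\log d)^\delta\rceil$ is observed for all large $d$ and its drift tends to zero uniformly. Let $\delta\to0$ sufficiently slowly. Then:*

*(a) The adjacency matrix is estimated with expected operator norm error $o(d)$. The DGC, and the normalized degrees and fixed motif frequencies of all nodes, are estimated with expected maximal error $o(1)$.*

*(b) Suppose the nodes fall into classes, such as a core and a periphery, with $\varrho\le s$ within classes and $\varrho\ge2s$ between them, for a known constant $s>0$. Then the classes are recovered exactly with probability tending to 1.*

**Proof.** Part (a) follows from (8) by a diagonal argument. For (b), the estimate of (5) is uniformly consistent. Put two nodes in the same class when it is below $3s/2$. □

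The operator norm bound also gives the number of edges between any two sets of nodes, with error $o(d^2)$ uniformly over the sets.

## 4. Optimality results

Throughout this section $\kappa\ge\kappa_0=\max\{6,(4/\rho)^p\}$. Our examples use only the first lag, have $\|A(t)\|\le3$, and have all edges running from one fixed set of nodes to a disjoint one. Each companion matrix then has norm at most 4, and any product of $p+1$ of them vanishes. Hence A2 holds.

We use the Bai–Yin theorem [21]. Let $\Theta$ be a $D\times k$ matrix of independent entries drawn from a fixed law with mean 0, variance 1 and finite fourth moment. If $k/D\to y\in(0,1)$, the extreme eigenvalues of $\Theta^T\Theta/D$ converge to $(1\pm\sqrt y)^2$.

### 4.1. Individual edges

**Proposition 2.** *There is a random time-invariant model with $\Omega=I$, satisfying A1–A3 with probability tending to 1, with the following property. At least $cd^2$ specified pairs are edges independently with probability $1/2$. From a window of length $n=o(d)$, every rule misclassifies each of these pairs with probability at least $1/2-o(1)$.*

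**Proof.** Let $z$ consist of $D=\lfloor d/(2\max(1,\beta)^2)\rfloor$ white noise series. Let $\lfloor D/2\rfloor$ further series follow

$$y(t)=\beta d^{-1/2}\Theta^Tz(t-1)+\epsilon(t),$$

and let the rest be white noise. The entries of $\Theta$ are independent and equal $0,1,-1$ with probabilities $1/2,1/4,1/4$. By Bai–Yin, $\|A\|\le3$ with probability tending to 1.

Reveal $z$ and all entries but one. The expected divergence between the values $0$ and $\pm1$ of the remaining entry is at most $(n+p)\beta^2/(2d)\to0$. Apply Pinsker's inequality. □

### 4.2. Degrees and the degree of Granger causality

**Theorem 2.** *Let $\kappa\ge\kappa_0$, fix $\delta\in(0,1/10]$, and let $n=\lceil d/(\log d)^\delta\rceil$. There is a constant $C$, depending only on $\beta$, such that the following hold for all large $d$.*

*(a) Every estimator of $g_1^{in}$ from the window has expected absolute error at least $e^{-C/\delta}$ in some time-invariant model satisfying A1–A3.*

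*(b) Every estimator of the DGC, defined through (3), has expected absolute error at least $e^{-C/\delta}$ from the window in some time-invariant model satisfying A1 and A2.*

*(c) Both statements hold for estimators that see the entire trajectory, if time invariance is replaced by $\sup_t\|A(t+1)-A(t)\|\le3/n$.*

We use two laws for the edge weights that have the same moments and different masses at zero. We place these weights at the end of a chain of groups of series, in which only neighbouring groups are correlated. Each link of the chain reduces the relevant information by a factor of order $n/d$.

**Lemma 4.** *There are absolute constants $\sigma\ge1$ and $c_0>0$, and symmetric laws $\pi_0,\pi_1$ on $\sigma^{-1}\mathbb Z$, such that $\pi_0(\{0\})=c_0$ and $\pi_1(\{0\})=0$. The two laws have variance 1, identical moments of every order, and tails $\mathbb P(|x|>s)\le Ce^{-c\sqrt s}$.*

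**Proof.** Let $\chi(x)=\prod_{j\ge1}\operatorname{sinc}^2(x/(2j^2))$. The factors with $j\le\sqrt{|x|}/2$ show that $0\le\chi(x)\le4^{-\lfloor\sqrt{|x|}/2\rfloor}$.

The function $\chi$ is the characteristic function of a sum of independent uniform variables, and this sum is bounded by $\pi^2/6<\pi$. For each integer $s\ge0$, the Fourier transform of $x^s\chi(x)$ therefore vanishes at all odd multiples of $\pi$. Poisson summation gives

$$\sum_{x\in\mathbb Z}(-1)^xx^s\chi(x)=0.$$

The restrictions of $\chi$ to the even and to the odd integers thus have the same mass and the same moments. Normalize them and rescale to variance 1. □

**Construction.** From here on, redefine $m=1+\lceil13/\delta\rceil$ and $N=3n$. Put

$$\omega=\frac{9^{-m}}{4\sigma^2\max(1,\beta)^2},\qquad D=\lfloor\omega d\rfloor,$$

and let $1\le k\le D$. Draw $D\times k$ matrices $\Theta_1,\dots,\Theta_m$ with independent entries. For $\ell<m$, the entries of $\Theta_\ell$ have law $\pi_1$. The entries of $\Theta_m$ have law $\pi_0$ under hypothesis $\mathcal H_0$ and law $\pi_1$ under $\mathcal H_1$.

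With $U_\ell=\Theta_\ell/\sqrt D$, define

$$y(t)=\xi_0(t),\qquad z_\ell(t-1)=U_\ell\big(\xi_{\ell-1}(t)+\xi_\ell(t)\big)+e_\ell(t),\qquad1\le\ell\le m.\tag{14}$$

All $\xi_\ell(t)\in\mathbb R^k$ and $e_\ell(t)\in\mathbb R^D$ are independent standard Gaussian vectors. The process $Y$ consists of $y$, then $z=(z_1,\dots,z_m)$, then white noise series.

**Lemma 5.** *The laws of $N$ pairs $(y(t),z(t-1))$ under $\mathcal H_0$ and $\mathcal H_1$, averaged over the matrices $\Theta_\ell$, have total variation distance $o(1)$.*

**Proof.** Change the laws of the entries of $\Theta_m$ one at a time. There are at most $d^2$ entries, so it suffices to show that each change costs $o(d^{-2})$.

*Step 1: reduction to $k=1$.* Suppose entry $(j_0,i_0)$ is changed. Reveal all columns of the $\Theta_\ell$ and all coordinates of the $\xi_\ell(t)$ with index other than $i_0$, and subtract their contributions. Collect the remaining variables over time into vectors of $\mathbb R^N$. We then observe $\xi_0$ and

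$$z_{\ell j}=x_{\ell j}h_\ell/\sqrt D+e_{\ell j},\qquad h_\ell=\xi_{\ell-1}+\xi_\ell,$$

where the $x_{\ell j}$ are independent, each with law $\pi_0$ or $\pi_1$.

Set $z_{mj_0}$ aside, and call the other vectors $z_{\ell j}$ with first index $\ell$ *group $\ell$*. Reveal their magnitudes $|x_{\ell j}|$. Their signs remain independent and uniform. A sixth moment bound shows that, except with probability $O(D^{-3})$, every group has $\sum_jx_{\ell j}^4\le C_0D$, with $C_0$ absolute. Fix such magnitudes.

At an exponentially small cost, also condition each $\xi_\ell$ on $\|\xi_\ell\|^2\le2N$. The $\xi_\ell$ stay independent, and $\|h_\ell\|^2\le8N$.

*Step 2: decay along the chain.* Let $\mathcal D_\ell$ consist of $\xi_0$ and groups $1,\dots,\ell$. Draw $\xi,\xi'$ independently from the posterior law of $(\xi_0,\dots,\xi_m)$ given $\mathcal D_\ell$. Write $\mathbb E_\ell$ for expectation over $\mathcal D_\ell$ and both draws. Set

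$$v_\ell=\frac{\langle h_\ell,h'_\ell\rangle^2}{64N}\le N,\qquad\alpha=\frac{32C_0N}{D}=O\big((\log d)^{-\delta}\big).$$

We claim that every function $V(\xi,\xi')\ge0$ satisfies

$$\mathbb E_\ell V\le\big(\mathbb E_{\ell-1}[V^2e^{\alpha v_\ell}]\big)^{1/2}.\tag{15}$$

Fix $\mathcal D_{\ell-1}$, with posterior $\nu$. Let $\mathcal L_\xi$ be the density of group $\ell$ given $\xi$, relative to pure noise, and let $\bar{\mathcal L}=\int\mathcal L_\xi\,d\nu$. Write $\mathbb E^\circ$ for expectation under pure noise. By Cauchy–Schwarz and Jensen, the conditional expectation of $V$ is

$$\mathbb E^\circ\frac{\iint V\mathcal L_\xi\mathcal L_{\xi'}\,d\nu\,d\nu}{\bar{\mathcal L}}\le\mathbb E^\circ\Big(\iint V^2\mathcal L_\xi\mathcal L_{\xi'}\,d\nu\,d\nu\Big)^{1/2}\le\Big(\iint V^2\,\mathbb E^\circ[\mathcal L_\xi\mathcal L_{\xi'}]\,d\nu\,d\nu\Big)^{1/2}.$$

Averaging over the signs gives

$$\mathbb E^\circ[\mathcal L_\xi\mathcal L_{\xi'}]=\prod_j\cosh\big(x_{\ell j}^2\langle h_\ell,h'_\ell\rangle/D\big)\le e^{\alpha v_\ell}.$$

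Jensen's inequality over $\mathcal D_{\ell-1}$ now proves (15).

Let $\ell<m$. The data $\mathcal D_{\ell-1}$ are independent of $(\xi_\ell,\xi_{\ell+1})$. Under $\mathbb E_{\ell-1}$, the vectors $h_{\ell+1},h'_{\ell+1}$ are therefore independent draws from their prior. Fix $h'_{\ell+1}$. Without the conditioning of Step 1, their inner product would be centred Gaussian with variance at most $16N$. Hence

$$\mathbb E_{\ell-1}e^{v_{\ell+1}}\le\sqrt2+o(1)\le2.$$

Put $\Gamma_\ell=\log\mathbb E_{\ell-1}e^{v_\ell/4}$, so that $\Gamma_1\le N$. For large $d$ we have $\alpha\le1/8$. Then (15), Cauchy–Schwarz and Jensen give

$$e^{\Gamma_{\ell+1}}\le\big(\mathbb E_{\ell-1}e^{v_{\ell+1}}\big)^{1/4}\big(\mathbb E_{\ell-1}e^{2\alpha v_\ell}\big)^{1/4}\le e^{1+2\alpha\Gamma_\ell}.$$

It follows that

$$\Gamma_m\le2+(2\alpha)^{m-1}N=O\big(N/(\log d)^{13}\big).$$

One more use of (15) gives $\mathbb E_me^{v_m/16}\le e^{\Gamma_m/2}$.

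Let $q=\langle h_m,h_m'\rangle/D$ and $L=(\log d)^3$. For large $d$ we have $|q|\le8N/D\le1$ and $v_m\ge Nq^2/64$. Markov's inequality yields

$$\mathbb P_m(|q|>L^{-2})\le\exp\Big(\Gamma_m-\frac{N}{1024(\log d)^{12}}\Big)\le e^{-\sqrt d}.\tag{16}$$

*Step 3: the changed entry.* The law of $\mathcal D_m$ is unaffected by the change. Let $\nu$ now be the posterior of $h_m$ given $\mathcal D_m$. When $x_{mj_0}=x$, the conditional density of $z_{mj_0}$ relative to $\mathcal N(0,I_N)$ is

$$p_x(z)=\int\exp\Big(\frac{x\langle h,z\rangle}{\sqrt D}-\frac{x^2\|h\|^2}{2D}\Big)d\nu(h)=\sum_{s\ge0}x^s\phi_s(z).$$

This is the Hermite expansion. The $\phi_s$ are orthogonal in $L^2(\mathcal N(0,I_N))$, and $\|\phi_s\|_2^2=\iint q^s\,d\nu\,d\nu/s!$.

Let $R=\lceil\log d\rceil$ and $P_x=\sum_{s<R}x^s\phi_s$. Since the moments agree, $\int P_x\,d(\pi_0-\pi_1)=0$. The cost of the change is therefore at most

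$$\int\mathbb E\|p_x-P_x\|_1\,d(\pi_0+\pi_1)(x).$$

For $|x|\le L$, (16) gives

$$\mathbb E\|p_x-P_x\|_2^2\le\sum_{s\ge R}\frac{\mathbb E_m(L^2|q|)^s}{s!}\le\frac e{R!}+e^{L^2-\sqrt d}\le d^{-10}.$$

For $|x|>L$, use $\|p_x-P_x\|_1\le1+\|P_x\|_2\le3|x|^R$. By Cauchy–Schwarz and the tail bound of Lemma 4, these $x$ contribute at most $(CR)^{2R}e^{-c\sqrt L}\le d^{-5}$. Including the costs of Step 1, the total is $o(d^{-2})$. □

**Proof of Theorem 2.** Let $U=\operatorname{diag}(U_1,\dots,U_m)$. Let $T$ be the $m\times m$ tridiagonal matrix with 2 on the diagonal and 1 next to it. Write $\mathbf T=T\otimes I_k$ and $E=(I_k,0,\dots,0)$.

In (14), $\operatorname{Cov}(y(t),z(t-1))=EU^T$ and $\operatorname{Cov}z=I+U\mathbf TU^T$. The regression matrix of $y(t)$ on $z(t-1)$ is therefore

$$A_y=E\,(I+U^TU\mathbf T)^{-1}U^T.$$

The pairs $(y(t),z(t-1))$ are independent over time, given $U$. So $Y$ is a time-invariant VAR whose only nonzero coefficient block is $A_y$. Its innovations are $y(t)-A_yz(t-1)$, $z(t)$ and the white noise series.

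Suppose $\|U^TU-I\|\le\eta\le1/8$. Since $0\preceq\mathbf T\preceq4I$,

$$\|(I+U^TU\mathbf T)^{-1}-(I+\mathbf T)^{-1}\|\le8\eta.\tag{17}$$

Thus $\|A_y\|\le3$. Also $I\preceq\operatorname{Cov}z\preceq6I$. Conditioning additionally on $\xi_1,\dots,\xi_m$ shows that

$$I\succeq\operatorname{Cov}\big(y(t)\mid z(t-1)\big)\succeq(I+U_1^TU_1)^{-1}\succeq I/3.$$

Hence A1 and A2 hold.

Let $\gamma_\ell=((I+T)^{-1})_{1\ell}$ and $A^\circ=(\gamma_1U_1^T,\dots,\gamma_mU_m^T)$. By (17), $\|A_y-A^\circ\|\le9\eta$. By Cramer's rule, $|\gamma_\ell|$ is a principal minor of $I+T$ divided by $\det(I+T)$. The minor is at least 1 and the determinant is at most $3^m$, so $|\gamma_\ell|\ge3^{-m}$. By the choice of $\omega$, every nonzero entry of $\sqrt d\,A^\circ$ has modulus at least $2\beta$.

(a) Take $k=1$ and $\eta=3^{-m}/16$. By the law of large numbers, $\|U^TU-I\|\le\eta$ with probability tending to 1. Block $\ell$ of $A_y$ is then a scalar multiple of $U_\ell^T$. By (17), the scalar is within $|\gamma_\ell|/2$ of $\gamma_\ell$, so A3 holds.

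Node 1 is $y$. Its normalized in-degree tends in probability to $m\omega$ under $\mathcal H_1$ and to $(m-c_0)\omega$ under $\mathcal H_0$. The window is a function of at most $N$ pairs and of independent noise. By Lemma 5, the two error probabilities of any test sum to at least $1-o(1)$. Thresholding an estimator at the midpoint gives a test. Its worst expected error is therefore at least $c_0\omega/4-o(1)\ge e^{-C/\delta}$.

(b) Take $\eta=c_0\beta\sqrt{\omega/m}/100$ and $k=\lfloor\eta^2D/9\rfloor$. By Bai–Yin, $\|U^TU-I\|\le\eta$ with probability tending to 1. On this event, $\sum_{ij}G_{ij}$ differs from the number of nonzero entries of $A^\circ$ by at most

$$\frac{\sqrt d}{\beta}\sqrt{kmD}\,\|A_y-A^\circ\|_F\le\frac{9\eta}{\beta}\sqrt{\frac{md}D}\;kD\le\frac{c_0kD}{10}.$$

That number is $mkD$ under $\mathcal H_1$ and $(m-c_0+o_P(1))kD$ under $\mathcal H_0$. With probability tending to 1, the two DGC values therefore lie in fixed intervals separated by $c_0kD/(2d^2)$. Since $kD/d^2\to\eta^2\omega^2/9\ge e^{-C/\delta}$, the testing argument of (a) applies.

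(c) Let $a(t)=\max\{0,1-|t-t^*|/n\}$. Replace $y(t)$ by $a(t)y(t)+\sqrt{1-a(t)^2}\,y'(t)$, where $y'$ is independent white noise. When $a(t)=0$, also replace $z(t-1)$ by white noise.

The new process satisfies A1 and A2 and has coefficient block $a(t)A_y$. It moves by at most $3/n$ per step, and its graph at $t^*$ is unchanged. Its entire trajectory is a function of fewer than $N$ of the original pairs and of independent noise. Lemma 5 applies as before. □

### 4.3. Window length and network structure evolution

Call the structure *recoverable* over a class of models if, for every link function and pattern, some estimators make the left side of (8) tend to zero uniformly over the class.

**Theorem 3.** *Fix $p,\rho,\beta$ and $\kappa\ge\kappa_0$, and consider the models satisfying A1–A3.*

*(a) Over the time-invariant models, the structure is recoverable from a window of length $n_d$ if and only if*

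$$n_d\,(\log d)^{\delta}/d\to\infty\quad\text{for every }\delta>0.$$

*(b) Over the models with $\sup_t\|A(t+1)-A(t)\|\le\zeta_d$, the structure at $t^*$ is recoverable from the entire trajectory if and only if*

$$\zeta_d\,d/(\log d)^{\delta}\to0\quad\text{for every }\delta>0.$$

*In that case the observations up to $t^*$ suffice.*

**Proof.** Sufficiency follows from Theorem 1 by letting $\delta\to0$ slowly. Indeed $\Delta=0$ in (a), and $\Delta\le n\zeta_d\to0$ in (b).

If a condition fails, then for some $\delta\in(0,1/10]$ and infinitely many $d$ we have $n_d\le n$ in (a), or $\zeta_d\ge3/n$ in (b), where $n=\lceil d/(\log d)^\delta\rceil$. By Theorem 2, the error for $g_1^{in}$ then stays bounded away from zero along these $d$. □

For example, at speed $\zeta_d=(\log\log d)/d$ the coefficient matrix can be completely replaced an unbounded number of times within $d$ steps. Its structure can still be tracked.

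## 5. Conclusion and future work

Under A1–A3, the density, degrees and motif frequencies of a Granger causality graph can be learned without sparsity, from windows too short to identify its edges. Well separated classes of nodes can be recovered exactly. For $\kappa\ge\kappa_0$, the critical window length is $d/(\log d)^{o(1)}$ and the critical speed of change is $(\log d)^{o(1)}/d$. The guarantees hold however the innovation covariance moves within the bounds of A1, so such changes in volatility are asymptotically not mistaken for changes in connectedness.

These are asymptotic results, and the convergence is very slow. We report no experiments and make no claim for systems as small as the 44 stocks of [3]. Theorem 2 shows that substantially shorter windows require further assumptions.

Three questions remain. First, our lower bound uses correlated innovations, and the threshold may be lower when $\Omega=\sigma^2I$. Second, the lower bound for the DGC uses weak edges, so the DGC alone may be easier under A3. Third, A1 excludes a market factor whose eigenvalue grows with $d$, which financial applications would need to allow.
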